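# Multi-View Transfer Learning When the Importance Weights Are Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large margin multi-view transfer learning combines importance-weighted source labels with the agreement of several views on unlabeled target data. Its error bound is dimension free, but it takes the weights as given. This paper asks what it costs not to know them, and whether the views lower that cost.

We answer both questions for $M$ views that, in the target domain, are separable with a margin and independent given the label. Suppose the label depends on each view through $N$ cells, and the weights are at most $B$, where $B\ge 2^M$. With $m$ unlabeled target examples, the number of source labels that is necessary and sufficient is
$$\Theta\big(B\cdot\min\{N,\ (1+N/m)^M\}\big).$$
The optimal total sample size therefore grows as $N^{M/(M+1)}$, whereas $N^{M/2}$ is needed without independent views. In polynomial time we obtain the same tradeoff with the first $N$ replaced by $N^{M/2}$, up to a logarithm and a power of $B$. We prove a matching lower bound for low-degree polynomials. Thus two views can be used optimally and efficiently, while three or more show evidence of a computational gap, which unlabeled target data closes.

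**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-View Learning, Transfer Learning, Covariate Shift, Sample Complexity

## 1. INTRODUCTION

In transfer learning, labels come from a source domain and predictions are judged in a target domain. When each example has several views, such as the text and the links of a web page, unlabeled target data is informative too, since good classifiers on different views must agree there. Zhang, He, Liu, Si and Lawrence [23] combine these two kinds of information in their framework MVTL-LM. It weights source examples by the density ratio $\beta(\mathbf x)=Pr_T(\mathbf x)/Pr_S(\mathbf x)\le B$, fits a large margin classifier on each view, and penalizes disagreement.

One step of that framework makes no use of the multi-view structure. To estimate $\beta$, the views are concatenated and a density is fitted to each domain. The error bound then treats the estimate as exact. This matters, because Ben-David and Urner [6] showed that transfer with unknown weights can need a number of examples of the order of the square root of the domain size. For concatenated views, that domain is the product of all the views. Can multiple views reduce the cost of not knowing $\beta$?

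We study this question when the target satisfies the classical assumptions of co-training and the source is arbitrary outside the support of the target. Agreement among the views then determines the target classifier up to its sign (Lemma 3.2). If $\beta$ is known, $O(B)$ source labels give the sign. If it is not, we show that the number is multiplied by exactly $\min\{N,(1+N/m)^M\}$, up to constants (Theorems 3.3 and 3.5). In the worst case, then, more unlabeled data does not reduce the order of the label cost until $m$ reaches $N^{1-1/M}$. From there until $m\approx N$, the cost falls as $m^{-M}$.

This gain comes from recombining the views of *different* target examples, which certifies that a source example lies in the support of the target. We also give a polynomial-time tradeoff (Theorem 3.7) and match it for low-degree polynomials (Theorem 3.8).

Section 2 reviews earlier work. Section 3 contains the model, the method and the proofs. Section 4 compares the resulting sample sizes, and Section 5 concludes.

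## 2. RELATED WORKS

### 2.1 Transfer Learning

Guarantees for importance weighting are given in [8], and guarantees for estimated weights under parametric assumptions in [2]. Nonparametric rates for covariate shift appear in [15].

The closest work is by Ben-David and Urner [6]. With a realizable target and $B=2$, they prove that $\Omega(\sqrt{|\mathcal X|})$ examples are needed on a domain $\mathcal X$. Their algorithm keeps the source examples whose cell also contains a target example. Our recombination rule extends that idea. Their lower bound concerns a single view, and its hard target is a random half of the domain, which is far from a product. It therefore does not determine the multi-view cost.

### 2.2 Multi-View Learning

Independence given the label is the assumption of Blum and Mitchell [7]. Balcan and Blum [4] show that under it, unlabeled data and a single labeled example suffice to learn linear separators. Lemma 3.2 is a version of their observation without a logarithmic loss in $m$. Our question is how many *source* labels it takes to replace that one *target* label. Recombining independent coordinates is also used in Monte Carlo integration [17].

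### 2.3 Multi-Group Learning

A predictor that is accurate on every group in a family transfers to any target supported on such a group. We use specialist experts [11] for this purpose, as is done in multi-group learning [20, 3]. For efficiency we use multiaccuracy boosting [12], whose relevance to distribution shift is developed in [14, 19]. These tools are known. What is new here is that, together with recombination, they give the optimal tradeoff.

### 2.4 Computational Thresholds

The threshold $N^{M/2}$ is familiar from planted constraint satisfaction [10] and tensor completion [5]. Related gaps in learning appear in [9]. Lemma 3.6 adapts semirandom refutation [1], with the degree reweighting of [13] and the max-norm bound of [18]. Our lower bounds use a planted parity and the low-degree likelihood ratio [16]. The target sample enters that calculation by revealing part of the planted assignment.

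## 3. TRANSFER BY RECOMBINING VIEWS

### 3.1 Problem Statement and Notations

An example is $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(M)})$ with label $y\in\{\pm1\}$. Here $M\ge2$, and each view lies in the unit ball of $\mathbf R^{d_p}$. Known maps $c_p$ divide each view into $N$ cells, and $c(\mathbf x)\in[N]^M$ lists the cells of $\mathbf x$. We assume the following.

- **(A1) Covariate shift.** $Pr_S(y|\mathbf x)=Pr_T(y|\mathbf x)$ and $\beta(\mathbf x)\le B$. Hence $Pr_T(E)\le B\,Pr_S(E)$ for every event $E$.
- **(A2) Margin.** There are unit vectors $\mathbf w^{(p)}$ such that $y\,\mathbf w^{(p)}\cdot\mathbf x^{(p)}\ge\gamma$ for all $p$, almost surely under $Pr_T$.
- **(A3) Independence.** Under $Pr_T$, the views are independent given $y$.
- **(A4) Resolution.** The common conditional $Pr(y|\mathbf x)$ depends on $\mathbf x$ only through $c(\mathbf x)$.

Assumption (A4) holds if each view takes $N$ values. It also holds if labels are deterministic, the cells have diameter at most $\lambda$, and oppositely labeled examples are more than $\lambda$ apart in some view.

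A learner knows $M,N,B,\gamma$ and an accuracy $\epsilon\le1/10$, but not $\beta$. It receives $n$ labeled source examples and $m$ unlabeled target examples $\mathbf z_1,\dots,\mathbf z_m$, all independent. It *succeeds* if, on every instance, its classifier has target error at most $\epsilon$ with probability at least $2/3$. Let $n^*(m)$ be the least $n$ for which some learner succeeds.

Throughout, $M$ and $\gamma\in(0,1)$ are fixed, and unspecified constants depend on them only.

### 3.2 Framework

#### 3.2.1 Pure Boxes

A *box* is a product of $M$ subsets of $[N]$. For $b=\pm1$, let $A_b$ be the box whose $p$-th factor consists of the cells $j$ with $Pr_T(c_p(\mathbf x^{(p)})=j,\ y=b)>0$.

**LEMMA 3.1.** *Almost surely, a target example satisfies $c(\mathbf x)\in A_y$, and a source example with $c(\mathbf x)\in A_b$ has label $b$.*

PROOF. The first claim follows from the definition. If $u\in A_b$, then $Pr_T(c(\mathbf x)=u,\ y=b)>0$ by (A3). By (A2), the target label is a function of $\mathbf x$. The conditional probability of label $b$, which by (A4) is constant on $u$, must therefore be $1$. By (A1) the same holds in the source. □

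#### 3.2.2 Consistency

Let $\kappa=\lfloor\gamma^{-2}\rfloor$. Call a labeling of points in a unit ball *separable* if some unit vector realizes it with margin $\gamma$. On such a labeling the perceptron makes at most $\kappa$ updates [22]. So the labeling is the sign pattern of a signed sum of at most $\kappa$ of the points. It follows that $q$ points have at most $(2q+1)^\kappa$ separable labelings.

Call a labeling of $\mathbf z_1,\dots,\mathbf z_m$ *consistent* if it is separable in every view. The true labeling $\mathbf y$ is consistent. Let $\mathbf g$ be a consistent labeling that minimizes $|\sum_i g_i|$. Fix an integer $s\ge2\kappa$ with $(6s)^{2\kappa}2^{-s}\le1/200$. One of order $\kappa\log(2\kappa)$ exists.

**LEMMA 3.2.** *With probability at least $0.99$, $\mathbf g$ differs from $\mathbf y$ or from $-\mathbf y$ in at most $4s$ places.*

PROOF. Condition on $\mathbf y$, and consider a class with $q=us$ examples, where $u\ge2$ is real. By (A3), permuting their second views uniformly at random does not change the law of the sample.

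Take a separable labeling of their first views and one of their second views, each with $j$ plus signs, where $s\le j\le q-s$. After the permutation, the two coincide with probability $1/\binom qj\le u^{-s}$. The probability that some such pair coincides is at most
$$(3su)^{2\kappa}u^{-s}\le(6s)^{2\kappa}2^{-s}\le1/200 .$$
So with probability at least $0.99$, every consistent labeling is constant on each class apart from fewer than $s$ examples. For a class with fewer than $2s$ examples this is automatic.

Then $\mathbf g$ is within distance $2s$ of $\mathbf y$, of $-\mathbf y$, or of a constant vector. In the last case, the smaller side of $\mathbf g$ has at most $2s$ examples. By the choice of $\mathbf g$, so does the smaller side of $\mathbf y$. One of $\pm\mathbf y$ is then within $2s$ of the same constant vector. □

### 3.3 Method

Table 1 gives the procedure. Steps 1–3 use only target data. Step 4 uses the source to choose a sign.

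| Step | Operation |
|---|---|
| 1 | Find the most balanced consistent labeling $\mathbf g$. |
| 2 | Draw a uniformly random sequence $I$ of $k=\lfloor m/(400s)\rfloor$ distinct indices. |
| 3 | Run the perceptron once, from $\mathbf 0$, over $(\mathbf z_i/\sqrt M,\ g_i)_{i\in I}$. Let $\mathbf w$ be its vector before a uniformly random round. |
| 4 | Obtain $\hat\eta\in\{\pm1\}$ from one of the two rules below. |
| 5 | Output $f(\mathbf x)=\mathrm{sign}(\hat\eta\,\mathbf w\cdot\mathbf x)$. |

**Table 1: The learning procedure.**

**Recombination rule.** For $b=\pm1$, form the box
$$\hat A_b=\prod_{p=1}^M\{c_p(\mathbf z_i^{(p)}):\ i\in I,\ g_i=b\}.$$
Find a source example $(\mathbf x,y)$ and a $b$ with $c(\mathbf x)\in\hat A_b$, and return $\hat\eta=by$. The $M$ views of $\mathbf x$ may be matched by $M$ different target examples.

**Prediction rule.** From the source sample alone, learn a function $h:[N]^M\to[-1,1]$. Return $\hat\eta=\mathrm{sign}(g_i\,h(c(\mathbf z_i)))$, where $i$ is the first index of $I$. Two ways to learn $h$ are given below.

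### 3.4 Theoretical Analysis

#### 3.4.1 Upper Bound

**THEOREM 3.3.** *There is a constant $m_0$ such that, for all $B\ge1$, $N\ge1$ and $m\ge m_0/\epsilon$,*
$$n^*(m)=O\big(B\min\{N,\ (1+N/m)^M\}\big).$$

PROOF. Choose $m_0$ so that $k\ge\max\{100\kappa/\epsilon,\ 32\ln(100M)\}$. Then $k=\Theta(m)$.

*Reduction to the sign.* Since $I$ is independent of the data, $(\mathbf z_i,y_i)_{i\in I}$ is an i.i.d. target sample. The sequence $I$ meets the exceptional places of Lemma 3.2 with probability at most $4sk/m\le0.01$. So with probability at least $0.98$,
$$g_i=\eta y_i\ \text{ for all } i\in I,\quad\text{for some }\eta\in\{\pm1\}.\tag{1}$$

The scaled concatenated examples lie in the unit ball and have margin $\gamma$. If Step 3 used the true labels, its vector would have expected error at most $\kappa/k$, counting ties as errors. By Markov's inequality, that error is at most $\epsilon$ with probability at least $0.99$. Negating all labels negates the perceptron vector. It therefore suffices to show that (1) holds together with $\hat\eta\ne\eta$ with probability at most $0.02$.

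*Recombination rule.* Under (1) we have $\hat A_b\subseteq A_{\eta b}$. By Lemma 3.1, the rule is correct whenever it finds a source example.

Fix a class of target probability at least $1/2$ and a view $p$. Measure the cells of that view by their conditional probability in this class. Call a cell heavy if its mass is at least $1/(4N)$. The other cells have total mass at most $1/4$. Reveal the examples of $I$ in order, and let $V_p$ be the mass of the cells visited so far by examples of this class.

Call a draw good if $V_p\ge1/4$ already, or if it belongs to the class and visits a new heavy cell. Given the past, each draw is good with probability at least $1/4$. By the Chernoff bound, at least $k/8$ draws are good, except with probability $e^{-k/32}$. So with probability at least $0.99$, every view ends with
$$V_p\ge\min\Big\{\frac14,\ \frac{k}{32N}\Big\}\ge\frac1{32(1+N/k)} .$$
By (A3), the box of visited cells has target probability at least $\frac12\prod_pV_p$. By (A1), its source probability is at least $1/B$ times that. Under (1) it is one of the boxes $\hat A_b$. If $n\ge10B\cdot32^M(1+N/k)^M$, the source sample misses it with probability at most $e^{-5}<0.01$.

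*Prediction rule.* Following [11], take one expert $(A,b)$ for each box $A$ and each label $b$, with initial weight $1$. There are at most $2^{MN+1}$ experts. Process the source examples in order. On a cell $u$, predict the weighted majority label of the experts with $u\in A$. After a mistake, double the weight of each of these experts that was right, and set the weight of each that was wrong to zero.

The total weight never increases. By Lemma 3.1, the expert $(A_b,b)$ is never set to zero, and it doubles at each mistake in $A_b$. So at most $2(MN+1)$ mistakes occur in $A_+\cup A_-$.

Let $h$ be the predictor before a uniformly random round. The target is supported on $A_+\cup A_-$, so (A1) gives
$$\mathbf E\,Pr_T\big(h(c(\mathbf x))\ne y\big)\le 2B(MN+1)/n .$$
Under (1), the rule is correct whenever $h$ is correct on the first example of $I$, which is independent of $h$. Hence $n\ge200B(MN+1)$ suffices.

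The learner uses whichever rule needs fewer labels. □

#### 3.4.2 Lower Bound

One family of instances gives both of our lower bounds. Let $Q\in\{2,3\}$, $B\ge Q^M$ and $N\ge2Q+1$. Put
$$L=\Big\lfloor\frac{N-1}{2Q}\Big\rfloor\ge\frac N{4Q},\qquad\theta=\frac{Q^M}B .$$

Each view has $QL$ symbols, divided into $L$ blocks of size $Q$. In each block independently, a hidden function $v_p$ gives $+1$ to one uniformly random symbol, $-1$ to another, and $0$ to any remaining one. A side $\sigma\in\{\pm1\}$ and a symbol $a$ are encoded as the point $(\sigma\gamma,t_a)\in\mathbf R^2$, where the $t_a\in[0,\sqrt{1-\gamma^2}]$ are distinct. These points and the origin lie in distinct cells. For $\eta\in\{\pm1\}$, define the two domains as follows.

- **Source.** With probability $1-\theta$, output the *filler* example $\mathbf 0$ with label $+1$. Otherwise draw one side $\sigma$ and symbols $a_1,\dots,a_M$ uniformly and independently. The label has mean $\eta\psi_v(\mathbf x)$, where $\psi_v(\mathbf x)=\sigma\prod_pv_p(a_p)$. We set $\psi_v(\mathbf 0)=0$.
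- **Target.** Draw $\sigma$ uniformly. Draw each $a_p$ independently and uniformly among the symbols with $v_p=+1$. The label is $\eta\sigma$.

Assumptions (A1)–(A4) hold, with $\beta=Q^M/\theta=B$ on the target support and $\mathbf w^{(p)}=(\eta,0)$. The target classes are balanced. The scores of all views coincide in both domains, so the consistency penalty of [23] is zero.

Draw $m+1$ target examples. Let $W$ record their sides, their blocks, and the values of the $v_p$ on those blocks. Then $W$ determines the unlabeled examples, and its law does not depend on $\eta$. Given $W$, the other blocks keep their independent prior laws.

Let $P_\eta$ be the joint law of $W$ and the source sample, averaged over $v$. Let $P_0$ be the same law with all non-filler labels replaced by fair coins. A statistic has *degree at most $D$* if it is a polynomial of degree at most $D$ in the source labels. Its coefficients may depend arbitrarily on $W$ and on the source inputs. For $D=\infty$, every statistic qualifies. Define
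$$n_D=B\min\Big\{\frac{N^{M/2}}{\min(D,N)^{M/2-1}},\ \ (1+N/m)^M\Big\}.$$

**LEMMA 3.4.** *There is a constant $C$ with the following property. If $m\ge1$, $1\le D\le\infty$ and $\delta=Cn/n_D<1$, then every statistic $F$ of degree at most $D$ satisfies*
$$|\mathbf E_\eta F-\mathbf E_0F|\le\sqrt{\frac{\delta}{1-\delta}\,\mathrm{Var}_0F}.$$

PROOF. The likelihood ratio of $P_\eta$ to $P_0$ is
$$\mathbf E_v\Big[\prod_{i=1}^n\big(1+\eta y_i\psi_v(\mathbf x_i)\big)\,\Big|\,W\Big]=\sum_{U\subseteq[n]}\Lambda_U,\qquad \Lambda_U=\mathbf E_v\Big[\prod_{i\in U}\eta y_i\psi_v(\mathbf x_i)\,\Big|\,W\Big].$$
The term $\Lambda_U$ vanishes if $U$ contains a filler example, and all other labels are fair coins under $P_0$. So the terms are orthogonal, and $F$ is orthogonal to those with $|U|>D$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_{1\le|U|\le D}\mathbf E_0\Lambda_U^2\le\frac\delta{1-\delta}.$$

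Let $v,v'$ be independent given $W$, and put $\rho_p=(QL)^{-1}\sum_av_p(a)v'_p(a)$. Averaging over one source input gives $\mathbf E_{\mathbf x}[\psi_v\psi_{v'}]=\theta\prod_p\rho_p$. Hence, for $|U|=\ell$,
$$\mathbf E_0\Lambda_U^2=\theta^\ell\,\mathbf E\prod_p\rho_p^\ell .$$

Given $W$, the $\rho_p$ are independent. Each is an average of $L$ block contributions in $[-1,1]$. At most $m+1$ of these come from revealed blocks, and the rest are independent and symmetric. By Khintchine's inequality, the sum of the rest has $L^\ell$ norm at most $\sqrt{\ell L}$. With $\mu=\min\{1,(m+1)/L\}$, we obtain
$$\mathbf E\big[|\rho_p|^\ell\,\big|\,W\big]^{1/\ell}\le\min\Big\{1,\ \frac{m+1}L+\sqrt{\frac\ell L}\Big\}\le2\max\big\{\mu,\ \min(1,\ell/L)^{1/2}\big\}.$$

Since $\binom n\ell\le(en/\ell)^\ell$, the sets of size $\ell$ contribute at most $\delta_\ell^{\,\ell}$, where
$$\delta_\ell=e\,2^Mn\theta\,\max\Big\{\mu^M,\ \frac{\min(1,\ell/L)^{M/2}}{\ell}\Big\}.$$
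For $\ell\le D$ and $M\ge2$, the second entry is at most
$$\frac{\min(D,L)^{M/2-1}}{L^{M/2}}\le(4Q)^{M/2}\,\frac{\min(D,N)^{M/2-1}}{N^{M/2}}.$$
Also $\mu\le16Q/(1+N/m)$. So $\delta_\ell\le Cn/n_D$, and the geometric series gives the claim. □

**THEOREM 3.5.** *For all $B\ge2^M$, $N\ge5$ and $m\ge1$,*
$$n^*(m)=\Omega\big(B\min\{N,\ (1+N/m)^M\}\big).$$
*This holds even if labels are deterministic and the learner knows the source marginal.*

PROOF. Take $Q=2$. Labels are then deterministic, and the source marginal depends on neither $v$ nor $\eta$.

Run a successful learner on the source sample and the first $m$ target examples. Multiply its prediction on the last target example by the side of that example. The result equals $\eta$ with probability at least $\frac23\cdot\frac9{10}=0.6$.

Let $F\in[0,1]$ be the probability, over the learner's coins, that the result is $+1$. Then $\mathbf E_+F-\mathbf E_-F\ge0.2$ and $\mathrm{Var}_0F\le1/4$. Lemma 3.4 with $D=\infty$ forces $Cn/n_\infty\ge1/26$. Finally, $n_\infty=B\min\{N,(1+N/m)^M\}$. □

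MVTL-LM combined with any estimator of $\beta$ is a learner, so it obeys this bound. In particular, no way of estimating the weights preserves the dimension-free guarantee of [23] without further assumptions.

#### 3.4.3 Time Complexity

Step 1 checks at most $(2m+1)^\kappa$ labelings by convex quadratic programming, so it takes polynomial time for fixed $\gamma$. So do Steps 2 and 3 and the recombination rule. Only the vote over all boxes is expensive. We replace it with a semidefinite relaxation.

Group the views so that a cell is written $u=(i,j,r)$, with $i,j\in[P]$ and $P=N^{\lfloor M/2\rfloor}$. The index $r$ takes $N$ values for odd $M$ and one value for even $M$. Let $\mathcal K$ consist of the arrays $Z$ for which there are vectors of norm at most $1$ satisfying
$$Z_{ijr}=\langle U_i,V_{jr}\rangle=\langle F_{ij},G_r\rangle,\qquad\langle F_{ij},F_{i'j'}\rangle=\langle X_{ii'},Y_{jj'}\rangle.\tag{2}$$
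The set $\mathcal K$ is symmetric, and its arrays have entries in $[-1,1]$. One-dimensional vectors show that it contains the indicator of every box.

The constraints (2) are linear in a bounded Gram matrix. They admit a solution whose eigenvalues are all at least $1/(4P)$: take $\|F_{ij}\|^2=\langle X_{ii},Y_{jj}\rangle=1/(4P)$, all other squared norms $1/2$, and all other inner products $0$. So linear functions can be approximately maximized over $\mathcal K$ in polynomial time.

Write $N_M=N^{M/2}$ for even $M$, and $N_M=N^{M/2}\log(2N)$ for odd $M$. We use three standard inequalities.

- **Grothendieck.** For a real matrix $H$ and vectors of norm at most $1$, the sum $\sum H_{ij}\langle U_i,V_j\rangle$ is at most twice its maximum over scalars $U_i,V_j=\pm1$.
- **Massart.** For independent uniform signs $\omega_t$, the expected maximum of $\sum_t\omega_tf_t$ over $K$ vectors $f\in[-1,1]^\nu$ is at most $\sqrt{2\nu\ln K}$.
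- **Matrix Bernstein** [21]. Let $S_g$ be independent centered $d\times d$ matrices with $\|S_g\|\le R$. If $\|\sum\mathbf ES_gS_g^T\|$ and $\|\sum\mathbf ES_g^TS_g\|$ are at most $\varsigma$, then $\mathbf E\|\sum S_g\|\le\sqrt{2\varsigma\ln(2d)}+R\ln(2d)/3$.

**LEMMA 3.6.** *Let $0<\alpha\le1$ and $\nu\ge\alpha^{-4}N_M$. For any cells $u_1,\dots,u_\nu$ and independent uniform signs $\omega_t$,*
$$\mathbf E\sup_{Z\in\mathcal K}\sum_{t=1}^\nu\omega_tZ(u_t)=O(\alpha\nu).$$

PROOF. Consider any set of terms that uses at most $P'$ values of $(j,r)$. By the first equality in (2) and the inequalities of Grothendieck and Massart, it contributes at most $3\sqrt{\nu(P+P')}$. For even $M$, take $P'=P$ and we are done.

For odd $M$, let $\Delta=\alpha^{-2}$. The terms whose $(j,r)$ occurs more than $\Delta$ times have $P'\le\nu/\Delta$, so they contribute $O(\alpha\nu)$. Split the remaining terms into at most $2N$ groups, each with a common $r$ and at most $\lceil\nu/N\rceil$ members. At most $\nu^2/N$ pairs $t<t'$ share a group. For a group $g$, define the $P^2\times P^2$ matrix
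$$H_g=\sum_{t<t'\text{ in }g}\omega_t\omega_{t'}\,\mathbf e_{i_ti_{t'}}\mathbf e_{j_tj_{t'}}^T .$$

Put $\tau=\nu^2/N^M$. Let $\Gamma$ be the diagonal matrix whose entry for a row is $\tau$ plus the number of pairs, over all groups, placed in that row. Define $\Gamma'$ in the same way for columns. Both have trace at most $2\nu^2/N$. Let $S_g=\Gamma^{-1/2}H_g\Gamma'^{-1/2}$ and $S=\sum_gS_g$. Summing over the remaining terms, (2) and the Cauchy–Schwarz inequality give
$$\Big(\sum_t\omega_tZ(u_t)\Big)^2\le2N\sum_g\Big\|\sum_{t\in g}\omega_tF_{i_tj_t}\Big\|^2\le2N\Big(\nu+2\|S\|\sqrt{\mathrm{tr}\,\Gamma\ \mathrm{tr}\,\Gamma'}\Big)\le2N\nu+8\nu^2\|S\| .$$

The $S_g$ are independent and centered. The products $\omega_t\omega_{t'}$ with $t<t'$ are orthonormal, so both variance matrices are diagonal, with entries at most $1/\tau$.

A group places at most $\Delta^2$ pairs in any column. For unit vectors $\mathbf a,\mathbf b$, summing over the pairs of $g$ gives
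$$|\mathbf a^TS_g\mathbf b|\le\Big(\sum\frac{a_{\rm row}^2}{\Gamma_{\rm row}}\Big)^{1/2}\Big(\sum\frac{b_{\rm col}^2}{\Gamma'_{\rm col}}\Big)^{1/2}\le\frac\Delta{\sqrt\tau}.$$
Matrix Bernstein yields $\mathbf E\|S\|=O(\Delta\log(2N)/\sqrt\tau)=O(\alpha^2)$. Jensen's inequality completes the proof. □

**THEOREM 3.7.** *For $m\ge m_0/\epsilon$, there is a learner that runs in time polynomial in $N$, $B$ and the size of its input, and succeeds with*
$$n=O\big(\min\{B^6N_M,\ \ B(1+N/m)^M\}\big).$$

PROOF. The recombination rule gives the second bound. For the first, we learn $h$ by boosting as in [12].

Let $\alpha=1/(800B)$, and use source batches of size $\nu=C'\alpha^{-4}N_M$ for a large constant $C'$. Fix any $h$ with values in $[-1,1]$. By symmetrization, contraction, Lemma 3.6 and McDiarmid's inequality, a fresh batch estimates $\mathbf E_S[Z\cdot(y-h)]$ within $\alpha$ for all $Z\in\mathcal K$, except with probability $\alpha^2/200$.

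Start from $h=0$ and run for at most $\alpha^{-2}+1$ rounds. In each round, take a fresh batch and find $Z\in\mathcal K$ that maximizes the estimate to within $\alpha$. If its estimate is at most $2\alpha$, stop. Otherwise replace $h$ by $h+\alpha Z$, clipped to $[-1,1]$.

With probability at least $0.99$, all estimates are accurate. Each update then lowers $\mathbf E_S(y-h)^2$, which starts at $1$, by at least $\alpha^2$. So the procedure stops in time. When it does, $\mathbf E_S[Z\cdot(y-h)]\le4\alpha$ for all $Z\in\mathcal K$.

Take $Z=b\mathbf 1_{A_b}$. Lemma 3.1 gives $\mathbf E_S[\mathbf 1_{A_b}(1-yh)]\le4\alpha$. The integrand is nonnegative, so (A1) gives
$$Pr_T(yh\le0)\le\mathbf E_T[1-yh]\le8B\alpha=0.01 .$$
The prediction rule therefore fails with probability at most $0.02$, as the proof of Theorem 3.3 requires. It uses $O(\alpha^{-2}\nu)=O(B^6N_M)$ labels. □

For two views and fixed $B\ge4$, this matches Theorem 3.5. For more views, the exponent $M/2$ cannot be improved by low-degree statistics.

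**THEOREM 3.8.** *Let $B\ge3^M$, $N\ge7$ and $1\le D\le N$, and take the family of Section 3.4.2 with $Q=3$. If*
$$n=o\Big(B\min\Big\{\frac{N^{M/2}}{D^{M/2-1}},\ (1+N/m)^M\Big\}\Big),$$
*then every statistic $F$ of degree at most $D$ satisfies $|\mathbf E_+F-\mathbf E_-F|\le o(1)\sqrt{\mathrm{Var}_0F}$.*

PROOF. Apply Lemma 3.4 for both signs, with $\delta=o(1)$. □

As in Theorem 3.5, a successful learner distinguishes $P_+$ from $P_-$, and so it distinguishes one of them from $P_0$. The failure of statistics of polylogarithmic degree is standard evidence that no polynomial-time test exists [16], but it is not a proof of that. We use $Q=3$ because the labels for $Q=2$ are exact parities, to which Gaussian elimination applies. For $Q=3$, a constant fraction of the non-filler labels are fair coins.

## 4. COMPARISONS

Table 2 summarizes the tradeoff for fixed $\epsilon$ and fixed $B\ge3^M$. The middle column is tight up to constants. The last column is achieved by Theorem 3.7 and matched by Theorem 3.8, up to logarithmic factors.

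| Target examples $m$ | Source labels, any learner | Source labels, polynomial time |
|---|---|---|
| $m_0/\epsilon\le m\le\sqrt N$ | $N$ | $N^{M/2}$ |
| $\sqrt N\le m\le N^{1-1/M}$ | $N$ | $(N/m)^M$ |
| $N^{1-1/M}\le m\le N$ | $(N/m)^M$ | $(N/m)^M$ |
| $m\ge N$ | $1$ | $1$ |

**Table 2: Order of the number of source labels.**

1. **Known weights.** Given $\beta$, rejection sampling turns $O(B)$ source examples into one labeled target example, which fixes the sign. The factor $\min\{N,(1+N/m)^M\}$ is therefore due entirely to not knowing $\beta$.

2. **Total sample size.** For fixed $\epsilon$ and $2^M\le B\le N$, Theorems 3.3 and 3.5 give
$$\min_m\,\big(m+n^*(m)\big)=\Theta\big((BN^M)^{1/(M+1)}\big).$$
The recombination rule attains this in polynomial time. When $B=o(N)$, the two samples together visit a vanishing fraction of the cells of each view. Learning the support of each view, or learning all boxes as groups, takes order $N$ examples.

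3. **Concatenated views.** Without (A3), the construction of [6] applies to the $\Theta(N^M)$ product cells. It forces $n+m=\Omega(N^{M/2})$, even though every view still has a large margin. For two views and fixed $B$, independence lowers the total from $N$ to $N^{2/3}$.

4. **Continuous views.** Suppose each view has fixed dimension $d$, and opposite labels are more than $\lambda<\gamma$ apart in some view. Then $N=O(\lambda^{-d})$ cells suffice. The instances with $Q=2$ can also be placed on a $\lambda$-packing of the two caps $\{\pm x_1\ge\gamma\}$ of the unit ball. For fixed $\epsilon$ and $B\ge2^M$, the optimal total is thus $\Theta(\lambda^{-dM/(M+1)})$, against $\Omega(\lambda^{-dM/2})$ without independence.

## 5. CONCLUSIONS

Independent views help transfer learning in two separate ways. Their agreement identifies the target classifier up to sign, and their recombination identifies source labels that can be trusted. We determined, up to constants, how many source labels the sign costs for each size of the target sample. We also found the corresponding tradeoff for efficient learners, with a lower bound that is proved for low-degree statistics only.

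The analysis assumes exact independence and noiseless target labels, and its constants depend on $M$ and $\gamma$. The statistical lower bound requires $B\ge2^M$. Some such condition is necessary: for $B<2$ the target makes up most of the source, and a majority vote gives the sign at a cost independent of $N$. The exact tradeoff for $2\le B<2^M$ remains open.
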